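\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\xb}{\bm{x}}
\newcommand{\wb}{\bm{w}}
\newcommand{\zb}{\bm{z}}
\newcommand{\vb}{\bm{v}}
\newcommand{\Mb}{\bm{M}}
\newcommand{\Pb}{\bm{P}}
\newcommand{\Qb}{\bm{Q}}
\newcommand{\Nb}{\bm{N}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cp}{\setminus}

\title{A Short Proof of Approximate Submodularity\\ for Regression Under Human Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
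A regression model that may hand some of its samples to human experts has to decide which ones.
For ridge regression, De, Okati, Koley, Ganguly and Gomez Rodriguez showed that the objective of this
selection problem is nondecreasing and $\alpha$-submodular, with an explicit bound on $\alpha$.
Their proof goes through the closed form of the ridge solution and a difference of two submodular
log-determinants.
In this paper, we give a short proof of their theorem, with the same assumptions and the same bound,
that uses neither.
We first complete a square to see that, whatever the model parameters, every sample costs more with
the machine than with the human.
Then, we bound each marginal gain by evaluating two losses at a single parameter vector. The vector
trained with the sample gives the lower bound, and the vector trained without it gives the upper bound.
Determinants enter only in the last step, where the largest eigenvalue of a matrix is bounded by the
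product of all of them. Omitting this step improves the bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
When experts have time to examine only a few cases, as in medical screening, a predictive model must
handle the rest. Such a model need not be accurate on the cases that go to the experts, and so it is
natural to choose the model and the division of labor together.

\citet{de2020aaai,de2019arxiv} formulated this task for ridge regression. If $\ell(\Scal)$ is the least
training loss attainable when the samples in $\Scal$ go to humans, the task is to maximize
$-\log\ell(\Scal)$ under a budget on $|\Scal|$. They showed that it is NP-hard. Their main
theorem~\cite[Section~4.3]{de2019arxiv} states that, if the human error is small compared with the
regularization, the objective is nondecreasing and $\alpha$-submodular, with $\alpha$ at most an explicit
number $\alpha^*$.

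Their proof has three stages. The first writes $\log\ell=f-g$ by a Schur complement and shows that $f$ and
$g$ are monotone and submodular. The second obtains the monotonicity of $\ell$ from the Sherman--Morrison
formula, an identity for the inverse of a difference of matrices and a block matrix inequality. The third
combines these results with an analysis of the function $\log(x-a)/\log x$.
Our aim is to reach the same conclusion without any of these computations. We use only that $\ell(\Scal)$
is a minimum, and never ask where the minimum lies. The proof consists of the following steps:
\begin{itemize}
\item[I.] We write the loss as the total human error plus one \emph{excess error} for each sample left to
the machine. A completed square shows that these terms are positive (Lemma~\ref{lem:positive}).

\item[II.] We bound the gain from outsourcing a sample from below, by keeping the parameters trained with
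that sample (Proposition~\ref{prop:lower}).

\item[III.] We bound the same gain from above, by keeping the parameters trained without that sample.
With the parameters fixed, the relative change in the loss can only grow if all but two samples are
outsourced, and for two samples it is a Rayleigh quotient (Proposition~\ref{prop:upper}).
\end{itemize}
The ratio of the two bounds is the theorem (Theorem~\ref{thm:main}). The only outside facts we need are the
Cauchy--Schwarz inequality and the spectral theorem.
Our contribution concerns the analysis alone; the model, the theorem and the algorithm are due to De et al.

\section{Related Work}
\label{sec:related}
The only earlier proof of the theorem that we know is the original one~\cite{de2020aaai,de2019arxiv}.
We keep its outer plan, which is to divide a lower bound on all marginal gains by an upper bound and to
treat the last remaining sample separately. The matrix $\Mb(\Scal)$ below is also theirs. Moreover,
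Lemma~\ref{lem:positive} is the strict form of a matrix inequality in their Appendix~A, which they derive
from a Schur complement and apply to the function $f$. We prove it directly and apply it to the loss itself.

In technique, the closest work is that of \citet{sivasubramanian2021training} on selecting training data for
regression. They place the change in the optimal loss caused by one sample between the least possible loss
of that sample and its loss under parameters trained without it. Steps~II and~III start from these same two
comparisons. However, their objective has no human error and no logarithm, and their bound for linear
models requires at least $\lambda\ge16\max_i\|\xb_i\|^2\max_i y_i^2/\min_i y_i^2$, so it does not give the
theorem considered here. What we add is the reduction to two samples in Step~III. It holds for every
parameter vector, and hence needs no estimate on the trained one. Marginal gains are also bounded from both
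sides by \citet{de2021classification}, who study support vector machines under human assistance by means of
duality and stability. The difference between the machine and human errors on a sample also governs the
optimal triage policies of \citet{okati2021differentiable}.

Finally, we use $\alpha$-submodularity in the sense of \citet{gatmiry2019}; see
also~\cite{lehmann2006combinatorial,bogunovic2018robust}. The passage from this property to a guarantee for
the greedy algorithm is standard~\cite{nemhauser1978analysis,das2011submodular,bogunovic2018robust}, and we
recall it in Section~\ref{sec:greedy} for completeness.

\section{Problem Formulation}
\label{sec:problem}
In this section, we recall the setting of~\cite{de2019arxiv} and the quantities that appear in its main theorem.

Let $\Vcal$ be a finite set of at least two samples. Sample $i$ has features $\xb_i\in\RR^d$, a response
$y_i\in\RR$ and a human error $c_i$. If the samples in $\Scal\subseteq\Vcal$ go to humans and the machine
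uses the parameters $\wb\in\RR^d$, the training loss is
\begin{equation*}
\ell(\wb,\Scal)=\sum_{i\in\Scal}c_i+\sum_{i\notin\Scal}\left[(y_i-\xb_i^\top\wb)^2+\lambda\|\wb\|^2\right].
\end{equation*}
Throughout, we make the assumptions of the original theorem: for some $0\le\gamma<1$,
\begin{equation}\label{eq:assumptions}
c_k<\gamma y_k^2\ \ \text{for all }k\in\Vcal,\qquad
\lambda>\frac{\gamma}{1-\gamma}\max_{i\in\Vcal}\|\xb_i\|^2,\qquad
\sum_{i\in\Vcal}c_i\ge1.
\end{equation}
Since $\lambda>0$, the function $\ell(\cdot,\Scal)$ is coercive for $\Scal\ne\Vcal$, and it is constant for
$\Scal=\Vcal$. Thus it has a minimizer $\wb^*(\Scal)$. We write $\ell(\Scal)$ for the minimum, so that
$\ell(\Vcal)=\sum_{i\in\Vcal}c_i$. For a budget $1\le n\le|\Vcal|$, the problem is
\begin{equation}\label{eq:problem}
\underset{\Scal}{\text{maximize}}\ \ -\log\ell(\Scal)\quad\text{subject to}\quad|\Scal|\le n.
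\end{equation}

We abbreviate $\{k\}$ to $k$ and denote the marginal gain of the objective by
\begin{equation*}
\Delta(k\,|\,\Scal)=\log\ell(\Scal)-\log\ell(\Scal\cup k).
\end{equation*}
The objective is \emph{$\alpha$-submodular} if $\Delta(k\,|\,\Scal)\ge(1-\alpha)\Delta(k\,|\,\Tcal)$ whenever
$\Scal\subseteq\Tcal\subseteq\Vcal$ and $k\in\Vcal$. The least such $\alpha$ is its \emph{generalized curvature}.

The bound on $\alpha$ is expressed through the matrices
\begin{equation*}
\Mb(\Scal)=\begin{bmatrix}
\sum_{i\in\Scal}c_i+\sum_{i\notin\Scal}y_i^2 & \sum_{i\notin\Scal}y_i\xb_i^\top\\[3pt]
\sum_{i\notin\Scal}y_i\xb_i & \sum_{i\notin\Scal}(\lambda\II+\xb_i\xb_i^\top)
\end{bmatrix},
\end{equation*}
the function $f(\Scal)=\log\det\Mb(\Scal)$ for $\Scal\ne\Vcal$, and the constants\footnote{The original
statement does not exclude $j=k$ from the maximum that defines $A$. Such pairs contribute $0$ and we will
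see that $A>0$, so the value is the same.}
\begin{align*}
\delta&=\min_k\left[\ell(\Vcal\cp k)-\ell(\Vcal)\right], &
\kappa_\ell&=\frac{\log(\ell(\emptyset)-\delta)}{\log\ell(\emptyset)},\\
A&=\max_{j\ne k}\left[f(\Vcal\cp\{j,k\})-f(\Vcal\cp j)\right], &
B&=\max_k\left[\log\ell(\Vcal\cp k)-\log\ell(\Vcal)\right].
\end{align*}

\section{A Short Proof of the Approximation Guarantees}
\label{sec:proof}
In this section, we first write the loss as a sum of positive terms. From this representation we read off a
lower bound on the marginal gains, which gives monotonicity, and then an upper bound, which gives
$\alpha$-submodularity. We end with the consequence for the greedy algorithm.

\subsection{Sum of positive excess errors}
For $t\in\RR$ and $\wb\in\RR^d$, let
\begin{equation*}
r_k(t,\wb)=(ty_k-\xb_k^\top\wb)^2+\lambda\|\wb\|^2-c_kt^2 .
\end{equation*}
The \emph{excess error} $r_k(\wb)=r_k(1,\wb)$ is the extra loss incurred when sample $k$ goes to the machine
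rather than to a human. With $\zb=(t,-\wb)\in\RR^{d+1}$, expanding the definitions gives
\begin{equation}\label{eq:sum}
\ell(\wb,\Scal)=\ell(\Vcal)+\sum_{i\notin\Scal}r_i(\wb),\qquad
\zb^\top\Mb(\Scal)\zb=\ell(\Vcal)\,t^2+\sum_{i\notin\Scal}r_i(t,\wb).
\end{equation}
In particular, the two expressions agree when $t=1$.

\begin{lemma}\label{lem:positive}
Assume Eq.~\ref{eq:assumptions}. Then $r_k(t,\wb)>0$ for all $k\in\Vcal$ and $(t,\wb)\ne(0,\bm 0)$.
\end{lemma}
\begin{proof}
Completing the square,
\begin{equation*}
r_k(t,\wb)=\frac{\left((1-\gamma)ty_k-\xb_k^\top\wb\right)^2}{1-\gamma}
+\left(\gamma y_k^2-c_k\right)t^2
+\left(\lambda\|\wb\|^2-\frac{\gamma}{1-\gamma}(\xb_k^\top\wb)^2\right).
\end{equation*}
The first term is nonnegative. The second is positive unless $t=0$, by the assumption on $c_k$. The third is
positive unless $\wb=\bm 0$, by Cauchy--Schwarz and the assumption on $\lambda$.
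\end{proof}

Thus, enlarging $\Scal$ only deletes positive terms from Eq.~\ref{eq:sum}. For all $\wb$ and all
$\Scal\subseteq\Tcal\subseteq\Vcal$,
\begin{equation}\label{eq:order}
\ell(\wb,\Scal)\ge\ell(\wb,\Tcal)\ge\ell(\Vcal)>0,
\qquad\text{and}\qquad
\Mb(\Scal)\succeq\Mb(\Tcal)\succ0\ \ \text{if }\Tcal\ne\Vcal.
\end{equation}

\subsection{Monotonicity}
Outsourcing a sample already lowers the loss if the machine keeps its parameters, and retraining can only
lower it further. The following proposition quantifies this.

\begin{proposition}\label{prop:lower}
Assume Eq.~\ref{eq:assumptions}. Then, for all $\Scal\subseteq\Vcal$ and $k\notin\Scal$,
\begin{equation*}
\Delta(k\,|\,\Scal)\ \ge\ L:=\log\frac{\ell(\emptyset)}{\ell(\emptyset)-\delta}\ >\ 0.
\end{equation*}
\end{proposition}
\begin{proof}
By Eq.~\ref{eq:sum}, $\delta=\min_i\min_{\wb}r_i(\wb)$. This minimum is attained, so $\delta>0$ by
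Lemma~\ref{lem:positive}. For $\wb=\wb^*(\Scal)$,
\begin{equation*}
0<\frac{\ell(\Scal\cup k)}{\ell(\Scal)}
\overset{(a)}{\le}\frac{\ell(\wb,\Scal\cup k)}{\ell(\wb,\Scal)}
=1-\frac{r_k(\wb)}{\ell(\Scal)}
\overset{(b)}{\le}1-\frac{\delta}{\ell(\emptyset)},
\end{equation*}
where $(a)$ holds because $\ell(\Scal\cup k)$ is a minimum, and $(b)$ uses $r_k(\wb)\ge\delta$ and
$\ell(\Scal)\le\ell(\emptyset)$, which comes from taking minima in Eq.~\ref{eq:order}. Now take logarithms.
\end{proof}

\subsection{$\alpha$-submodularity}
For the upper bound, we exchange the roles of the two sets. To express the result in terms of $f$, we need
one elementary fact.

\begin{lemma}\label{lem:det}
If $\Qb\succeq\Pb\succ0$ and $\zb\ne\bm 0$, then $\zb^\top\Qb\zb/\zb^\top\Pb\zb\le\det\Qb/\det\Pb$.
\end{lemma}
\begin{proof}
The left side is at most the largest eigenvalue of $\Nb=\Pb^{-1/2}\Qb\Pb^{-1/2}$. The right side is the
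product of all eigenvalues of $\Nb$, and each of them is at least $1$ because $\Nb\succeq\II$.
\end{proof}

\begin{proposition}\label{prop:upper}
Assume Eq.~\ref{eq:assumptions}, and let $\Tcal\subseteq\Vcal$ and $k\notin\Tcal$. Then
$\Delta(k\,|\,\Tcal)\le B$ if $\Tcal\cup k=\Vcal$, and $\Delta(k\,|\,\Tcal)\le A$ otherwise.
\end{proposition}
\begin{proof}
The first case is the definition of $B$. In the second, pick $j\notin\Tcal\cup k$ and let
$\wb=\wb^*(\Tcal\cup k)$. Then
\begin{align*}
\frac{\ell(\Tcal)}{\ell(\Tcal\cup k)}
&\overset{(a)}{\le}\frac{\ell(\wb,\Tcal)}{\ell(\wb,\Tcal\cup k)}
=1+\frac{r_k(\wb)}{\ell(\wb,\Tcal\cup k)}\\
&\overset{(b)}{\le}1+\frac{r_k(\wb)}{\ell(\wb,\Vcal\cp j)}
=\frac{\ell(\wb,\Vcal\cp\{j,k\})}{\ell(\wb,\Vcal\cp j)}
\overset{(c)}{\le}\frac{\det\Mb(\Vcal\cp\{j,k\})}{\det\Mb(\Vcal\cp j)}\le e^{A},
\end{align*}
where $(a)$ holds because $\ell(\Tcal)$ is a minimum, $(b)$ is Eq.~\ref{eq:order} for
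$\Tcal\cup k\subseteq\Vcal\cp j$, and $(c)$ is Lemma~\ref{lem:det} with $\zb=(1,-\wb)$, which applies by
Eqs.~\ref{eq:sum} and~\ref{eq:order}.
\end{proof}

The main theorem of De et al.\ now follows by comparing the two propositions.

\begin{theorem}\label{thm:main}
Assume Eq.~\ref{eq:assumptions}. Then $-\log\ell(\Scal)$ is nondecreasing and $\alpha$-submodular, with
generalized curvature
\begin{equation}\label{eq:alpha}
\alpha\ \le\ 1-\frac{L}{\max\{A,B\}}\ \le\
\alpha^*:=1-\min\left\{\frac{(1-\kappa_\ell)\log\ell(\Vcal)}{A},\ \frac{(1-\kappa_\ell)\log\ell(\Vcal)}{B}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
Monotonicity is Proposition~\ref{prop:lower}. Both cases of Proposition~\ref{prop:upper} occur, so
$A,B\ge L>0$. For $\Scal\subseteq\Tcal$ and $k\notin\Tcal$, the two propositions give
\begin{equation*}
\Delta(k\,|\,\Scal)\ \ge\ L\ \ge\ \frac{L}{\max\{A,B\}}\,\Delta(k\,|\,\Tcal),
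\end{equation*}
while for $k\in\Tcal$ we have $\Delta(k\,|\,\Scal)\ge0=\Delta(k\,|\,\Tcal)$. This proves the first inequality.
For the second, $\ell(\emptyset)>\ell(\Vcal)\ge1$ and $L>0$ give
$L=(1-\kappa_\ell)\log\ell(\emptyset)\ge(1-\kappa_\ell)\log\ell(\Vcal)\ge0$.
\end{proof}

The proof also shows where the constant $\alpha^*$ gives something away. First, the middle bound in
Eq.~\ref{eq:alpha} needs only $\ell(\Vcal)>0$ in place of $\ell(\Vcal)\ge1$, and it is always below $1$,
whereas $\alpha^*=1$ when $\ell(\Vcal)=1$. Second, if we stop at the largest eigenvalue $\mu_{\max}$ in
Lemma~\ref{lem:det}, the theorem holds with $A$ replaced by
\begin{equation*}
A'=\max_{j\ne k}\ \log\mu_{\max}\!\left(\Mb(\Vcal\cp j)^{-1}\Mb(\Vcal\cp\{j,k\})\right)\ \le\ A.
\end{equation*}
The difference grows with the dimension. Every nonzero $(0,\vb)$ with $\vb$ orthogonal to $\xb_j$ and $\xb_k$
is an eigenvector of the displayed matrix with eigenvalue $2$. For $d\ge3$, this eigenvalue therefore has
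multiplicity at least $d-2$, and so $A'\le A-(d-3)\log2$.

\subsection{The greedy algorithm}
\label{sec:greedy}
The greedy algorithm starts from $\Scal_0=\emptyset$ and, for $t=0,\dots,n-1$, forms $\Scal_{t+1}$ by adding a
sample $k\notin\Scal_t$ with the largest gain $\Delta(k\,|\,\Scal_t)$. We measure its progress by
$F(\Scal)=\log\ell(\emptyset)-\log\ell(\Scal)$, which is the objective shifted so that
$F(\emptyset)=0$.\footnote{The guarantee in~\cite[Section~4.4]{de2019arxiv} is printed for $-\log\ell$ itself
and has to be read with this shift. For $n<|\Vcal|$ the optimal value of $-\log\ell$ is negative, so
multiplying it by a factor below $1$ gives a value that no feasible set reaches. The shift has no effect on
Theorem~\ref{thm:main}.} The usual argument~\cite{nemhauser1978analysis,das2011submodular} gives the following
bound, in which the last factor is the one stated by De et al.

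\begin{corollary}
Assume Eq.~\ref{eq:assumptions}, let $\Ocal$ solve Eq.~\ref{eq:problem}, and let $\alpha$ be the generalized
curvature of the objective. Then
\begin{equation*}
F(\Scal_n)\ \ge\ \left(1-e^{-(1-\alpha)}\right)F(\Ocal)\ \ge\ \left(1+\frac1{1-\alpha}\right)^{-1}F(\Ocal).
\end{equation*}
\end{corollary}
\begin{proof}
Let $\beta=1-\alpha$. Then $\beta>0$ by Theorem~\ref{thm:main}, and $\beta\le1$ as we may take $\Scal=\Tcal$ in
the definition of $\alpha$. Adding the samples of $\Ocal\cp\Scal_t$ to $\Scal_t$ one at a time,
\begin{equation*}
F(\Ocal)-F(\Scal_t)\le F(\Ocal\cup\Scal_t)-F(\Scal_t)
\le\frac1\beta\sum_{k\in\Ocal\cp\Scal_t}\Delta(k\,|\,\Scal_t)
\le\frac n\beta\left[F(\Scal_{t+1})-F(\Scal_t)\right].
\end{equation*}
Hence $F(\Ocal)-F(\Scal_{t+1})\le(1-\beta/n)[F(\Ocal)-F(\Scal_t)]$. Both claims follow from
$(1-\beta/n)^n\le e^{-\beta}\le1/(1+\beta)$.
\end{proof}

\section{Conclusions}
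\label{sec:conclusions}
We have proved the main theorem on ridge regression under human assistance from a completed square and two
comparisons at fixed parameters. Neither the formula for the ridge solution nor the submodularity of a
log-determinant is needed.

The short proof suggests two directions for further work. First, Proposition~\ref{prop:lower} and steps $(a)$
and $(b)$ of Proposition~\ref{prop:upper} use only that the minima are attained and that $\ell(\Vcal)$ and the
excess errors are positive. For any other model with these properties, it remains only to bound the ratio
$\ell(\wb,\Vcal\cp\{j,k\})/\ell(\wb,\Vcal\cp j)$ uniformly in $\wb$.
Second, the bound $\alpha^*$ cannot by itself explain why the greedy algorithm does well in practice. By
Propositions~\ref{prop:lower} and~\ref{prop:upper}, \emph{every} set $\Scal$ of size $n$ satisfies
$F(\Scal)\ge nL\ge(1-\alpha^*)F(\Ocal)$. An explanation will have to compare the gains of one sample at
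different sets, and not just the smallest gain with the largest.

\begin{thebibliography}{10}

\bibitem[Bogunovic et~al.(2018)Bogunovic, Zhao, and Cevher]{bogunovic2018robust}
Ilija Bogunovic, Junyao Zhao, and Volkan Cevher.
\newblock Robust maximization of non-submodular objectives.
\newblock In \emph{AISTATS}, 2018. arXiv:1802.07073.

\bibitem[Das and Kempe(2011)]{das2011submodular}
Abhimanyu Das and David Kempe.
\newblock Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and
dictionary selection.
\newblock In \emph{ICML}, 2011.

\bibitem[De et~al.(2020)De, Koley, Ganguly, and Gomez-Rodriguez]{de2020aaai}
Abir De, Paramita Koley, Niloy Ganguly, and Manuel Gomez-Rodriguez.
\newblock Regression under human assistance.
\newblock In \emph{AAAI}, 2020.

\bibitem[De et~al.(2019)De, Okati, Koley, Ganguly, and Gomez~Rodriguez]{de2019arxiv}
Abir De, Nastaran Okati, Paramita Koley, Niloy Ganguly, and Manuel Gomez~Rodriguez.
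\newblock Regression under human assistance.
\newblock Extended version, arXiv:1909.02963, first posted 2019.

\bibitem[De et~al.(2021)De, Okati, Zarezade, and Gomez-Rodriguez]{de2021classification}
Abir De, Nastaran Okati, Ali Zarezade, and Manuel Gomez-Rodriguez.
\newblock Classification under human assistance.
\newblock In \emph{AAAI}, 2021. arXiv:2006.11845.

\bibitem[Gatmiry and Gomez-Rodriguez(2019)]{gatmiry2019}
Khashayar Gatmiry and Manuel Gomez-Rodriguez.
\newblock Non-submodular function maximization subject to a matroid constraint, with applications.
\newblock arXiv:1811.07863, 2019.

\bibitem[Lehmann et~al.(2006)Lehmann, Lehmann, and Nisan]{lehmann2006combinatorial}
Benny Lehmann, Daniel Lehmann, and Noam Nisan.
\newblock Combinatorial auctions with decreasing marginal utilities.
\newblock \emph{Games and Economic Behavior}, 55(2):270--296, 2006.

\bibitem[Nemhauser et~al.(1978)Nemhauser, Wolsey, and Fisher]{nemhauser1978analysis}
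George Nemhauser, Laurence Wolsey, and Marshall Fisher.
\newblock An analysis of approximations for maximizing submodular set functions---I.
\newblock \emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem[Okati et~al.(2021)Okati, De, and Gomez-Rodriguez]{okati2021differentiable}
Nastaran Okati, Abir De, and Manuel Gomez-Rodriguez.
\newblock Differentiable learning under triage.
\newblock In \emph{NeurIPS}, 2021. arXiv:2103.08902.

\bibitem[Sivasubramanian et~al.(2021)Sivasubramanian, Iyer, Ramakrishnan, and De]{sivasubramanian2021training}
Durga Sivasubramanian, Rishabh Iyer, Ganesh Ramakrishnan, and Abir De.
\newblock Training data subset selection for regression with controlled generalization error.
\newblock In \emph{ICML}, 2021. arXiv:2106.12491.

\end{thebibliography}
\end{document}
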